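# Does the Graph Neural Tangent Kernel Need Separated Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Graph Neural Tangent Kernel (GNTK) describes the training of very wide graph neural networks. Qin, Song and Sun [QSS23] quantify this description for single-level networks. Their bounds depend on the smallest eigenvalue of the kernel, which they control by assuming that all aggregated node features are separated. With categorical node features, one repeated neighborhood violates this assumption. We determine what holds for such features without it.

First, for node-level regression on graphs with $N$ nodes and degree at most $D$, the worst-case smallest nonzero eigenvalue is

$$\Theta\Big(\big(D^3\log(1+\min\{D^{-1}\log N,\ D\})\big)^{-1/2}\Big)$$

for all $2\le D<N$. This is $\Theta(1/(N\sqrt{\log N}))$ for unrestricted degree. It never falls below order $(D^3\log D)^{-1/2}$, whatever the number of nodes or categories.

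Second, for every dataset, the width needed to match GNTK regression is governed, up to polynomials, by the kernel norm of the labels rather than by the eigenvalue.

Third, for graph-level regression on $n$ graphs with $n\ll\sqrt N$, the worst-case width and training time are $N^{\Theta(n)}$. Polynomial guarantees therefore survive without separation at node level, but not at graph level.

## 1 Introduction

In many applications of graph neural networks (GNNs), the feature of a node is a category, such as an atom type, a word or a user identifier. We call the category a *color* and encode it as a one-hot vector. Sum aggregation then gives each node an integer vector that counts the colors of its neighbors.

The Neural Tangent Kernel (NTK) [JGH18] reduces the training of a wide network to kernel regression. Its graph version, the GNTK, is due to [DHS+19]. Qin, Song and Sun [QSS23] study when a trained single-level GNN and GNTK regression make the same test prediction, at both graph level and node level. Their bounds on width and training time are polynomial in $1/\Lambda_0$, where $\Lambda_0$ is the smallest eigenvalue of the kernel matrix.

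To control $\Lambda_0$, they assume that the normalized aggregated features of any two nodes are $\delta_{\rm sep}$-separated, and they state the bound $\Lambda_0\ge\delta_{\rm sep}/(100n^2)$. On colored graphs, the assumption fails once two nodes have proportional color counts. Even when it holds, the bound tends to zero as the dataset grows. This leads to the following question:

> *How small can the spectral gap of the GNTK be on colored graphs, and does the equivalence with GNN training survive without separation?*

We answer both parts. The main step is a spectral bound that uses the arithmetic of neighborhood counts. A node can have arbitrarily many nodes at a small angle from it, but only a limited number of *different* angles can occur.

Our contributions are as follows:

- We determine the worst-case node-level gap up to an absolute constant, for every graph size and degree (Theorem 4.1).
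- We prove the equivalence with no separation or invertibility assumption, together with a width lower bound for every dataset (Theorems 4.2 and 4.3).
- We construct graph-level datasets that need exponential width and time, and show that the order of the exponent is optimal (Theorem 4.4).

## 2 Related Work

**Smallest eigenvalue of the NTK.** The bound $\delta_{\rm sep}/(100n^2)$ for $n$ unit vectors is from [OS20]. Diagonal dominance of Hadamard powers, a method used in [OS20, PSG20, NMM21], gives the better rate $\delta_{\rm sep}/\sqrt{\log n}$. We claim no novelty for this rate on general separated data, or for its sharpness there. Dimension-dependent bounds appear in [KMM24]. These bounds deteriorate with the number of points or the dimension.

On colored graphs, $\delta_{\rm sep}$ can be of order $D^{-2}$ even after proportional nodes are merged. The two rates above then become $D^{-2}N^{-2}$ and $D^{-2}/\sqrt{\log N}$. Theorem 4.1 improves the second by a factor $\Omega(D)$, and by an unbounded factor as $N\to\infty$.

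**Equivalence between networks and kernels.** The standard perturbation argument [DZPS19, SY19, ADH+19b, LSS+20, QSS23] needs width polynomial in $1/\Lambda_0$. We reuse its count of activation changes. The label norm $(Y^\top H^{-1}Y)^{1/2}$ appears in the generalization bound of [ADH+19a], and [JT20] gives label-dependent widths for classification. Our Lemma D.2 is a version, stable under perturbation, of a path-length bound for quadratics in [GBR21].

**Graph neural networks.** The work [KR23] studies the GNTK on growing graphs. The work [DD25] measures how well random sum-aggregation networks separate a pair of inputs. A spectral gap must control all linear combinations of inputs at once.

**Polynomial methods.** Annihilating a few inner products by a polynomial is the classical approach to few-distance sets [DGS77]. We combine it with the Bombieri norm [BBEM90] and the Blaschke-product argument from Müntz approximation [BE95]. The graph-level example uses a familiar ill-conditioned triangular integer matrix; see [AV97] for the extremal theory of such matrices.

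## 3 Graph Neural Tangent Kernel on Colored Graphs

In a *colored graph*, each node $v$ has a standard basis vector $h_v\in\mathbb R^d$ as its feature. The number of colors $d$ is unrestricted. Graphs have at most $N$ nodes, and $|\mathcal N(u)|\le D$ for every node $u$, where $2\le D<N$. Our positive results allow loops and directed edges. Our examples are simple undirected graphs. The letters $c$ and $C$ denote positive absolute constants.

### 3.1 Graph Neural Network

We use the architecture and initialization of [QSS23].

**Definition 3.1 (Graph neural network function).** Let $x_u=\sum_{v\in\mathcal N(u)}h_v$, let $\sigma(z)=\max\{z,0\}$, and let

$$f(W,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x).$$

- At node level, an input is a node $u$, and $f(W,u)=f(W,x_u)$. We set $S=D$.
- At graph level, an input is a graph $G$, and $f(W,G)=\sum_{u\in G}f(W,x_u)$. We set $S=ND$.

A *direction* is a nonzero vector in $\mathbb Z_{\ge0}^d$ whose entries have greatest common divisor one. Each nonzero $x_u$ is an integer multiple of exactly one direction. Let $\Xi$ be the set of directions of the inputs under discussion. By homogeneity, each input $I$ has a nonnegative integer vector $b(I)$ with

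$$f(W,I)=\sum_{\xi\in\Xi}b(I)_\xi f(W,\xi),\qquad \sum_{\xi\in\Xi} b(I)_\xi\|\xi\|_1\le S.$$

Let $B$ be the matrix whose rows are these vectors for the $n$ training inputs. We assume $B\ne0$.

**Definition 3.2 (Training).** Given labels $Y\in\mathbb R^n$ and a multiplier $\kappa\in(0,1]$, draw $a_r\sim\mathrm{unif}\{\pm1\}$ and standard Gaussian vectors $w_r(0)$, all independently. Put $u_t(I)=\kappa f(W(t),I)$ and $z(t)=(u_t(\xi))_{\xi\in\Xi}$.

A *gradient flow* of $\mathcal L=\frac12\|Bz-Y\|^2$ is an absolutely continuous curve such that, for almost every $t$,

$$\dot w_r=-\frac{\kappa a_r}{\sqrt m}\sum_{\xi\in\Xi}[B^\top(Bz-Y)]_\xi\, s_{r,\xi}(t)\,\xi. \tag{1}$$

Here $s_{r,\xi}=\mathbf 1[w_r^\top\xi>0]$ when $w_r^\top\xi\neq0$. Otherwise $s_{r,\xi}\in[0,1]$ is arbitrary.

### 3.2 Graph Neural Tangent Kernel

**Definition 3.3 (GNTK and GNTK regression).** For a standard Gaussian vector $w$, let

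$$\mathsf K(x,y)=\langle x,y\rangle\Pr[w^\top x\ge0,\ w^\top y\ge0],$$

and let $K$ be the matrix of $\mathsf K$ on $\Xi$. We define

- the GNTK matrix $H=BKB^\top$, which is $H^{\rm cts}$ in [QSS23];
- the *spectral gap* $\Lambda$, the smallest nonzero eigenvalue of $H$, and the condition number $\chi=\|H\|/\Lambda$;
- the GNTK predictor $u^*(I)=b(I)^\top KB^\top H^+Y$, where $H^+$ is the pseudoinverse;
- the *label norm* $\rho=(Y^\top H^+Y)^{1/2}$.

If $H$ is invertible, then $\Lambda=\Lambda_0$ and $u^*$ is the predictor of [QSS23]. In general $K\succ0$ by Theorem B.1, so $\ker H=\ker B^\top$. The zero eigenvalues thus record linear relations that every network satisfies, and they play no role in training.

## 4 Main Results

### 4.1 Spectral gap for node-level regression

**Theorem 4.1 (Sharp spectral gap).** Given integers $2\le D<N$, let

$$\Gamma=D^3\log\big(1+\min\{D^{-1}\log N,\ D\}\big).$$

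- For every colored graph with $N$ nodes and degree at most $D$, and every set of training nodes, we have $\Lambda\ge c\,\Gamma^{-1/2}$.
- Some such graph has $\Lambda\le C\,\Gamma^{-1/2}$. This holds when all nodes are training nodes, and also for a training set on which $H$ is invertible.

The theorem has three regimes.

| Size of the graph | Worst-case gap, up to constants |
|---|---|
| $\log N\le D$ | $(D^2\log N)^{-1/2}$ |
| $D\le\log N\le D^2$ | $(D^3\log(1+D^{-1}\log N))^{-1/2}$ |
| $\log N\ge D^2$ | $(D^3\log D)^{-1/2}$ |

The proof also has a graph-level consequence. If each training graph contains a direction found in no other training graph, then $BB^\top\succeq I$, and Theorem B.1 gives $\Lambda_0\ge c(D^3\log D)^{-1/2}$. This covers every colored dataset that satisfies the assumption of [QSS23], and it removes their factor $n^{-2}$.

### 4.2 Equivalence without separation

The next two theorems hold at both levels.

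**Theorem 4.2 (Equivalence result).** There are absolute constants $C'$ and $C''$ for which the following holds. Given

- any $n$ training inputs, labels $Y$ and a test input $I$,
- an accuracy $\varepsilon\in(0,1/10)$ and a failure probability $\delta\in(0,1/10)$,

let

- $P=nS\log(1/\delta)$ and $\kappa=\varepsilon P^{-C'}$,
- $m\ge P^{C''}(1+\rho/\varepsilon)^4$,
- $T=\kappa^{-2}\Lambda^{-1}\log\big(9\chi S^2(1+\rho/\varepsilon)^2\big)$.

Then, with probability at least $1-\delta$, every gradient flow satisfies $|u_t(I)-u^*(I)|\le\varepsilon$ for all $t\ge T$.

If $\|Y\|_\infty\le1$, then $\rho^2\le n/\Lambda$. By Theorem 4.1, width and time $\mathrm{poly}(n,D,1/\varepsilon,\log(1/\delta))$ therefore suffice at node level on every colored graph.

**Theorem 4.3 (Width lower bound for every dataset).** Given any training inputs and labels, suppose that four colors occur in no training direction. Then there are three test inputs, built from stars of degree at most $3D$, with the following property.

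If, for some $\kappa$ and $T$, each of them satisfies $|u_T(I)-u^*(I)|\le\varepsilon$ with probability at least $0.99$, then

$$m\ge(nS)^{-C}(\rho/\varepsilon)^2.$$

### 4.3 Lower bound for graph-level regression

**Theorem 4.4 (Exponential width and time).** Consider graph-level regression with $\|Y\|_\infty\le1$, a fixed $\varepsilon\in(0,1/10)$, and $\delta=0.01$.

- Every dataset has $\Lambda\ge N^{-O(n)}$, and width and time $N^{O(n)}$ suffice.
- For $C\le n\le\sqrt N/2-1$, there are $n$ two-colored forests and labels $Y\in\{0,1\}^n$ with $0<\Lambda_0\le N^{-n+O(1)}$. For $d=6$, matching $u^*$ on each of four fixed test graphs requires $m\ge N^{n-O(1)}$ and $T\ge N^{n-O(1)}$, for every $\kappa$.

The width lower bound depends on the labels. Suppose instead that $Y=Bz$ with $\|z\|_\infty\le1$, so that each label is a sum of bounded contributions from directions. Then $\rho^2\le z^\top K^{-1}z\le\mathrm{poly}(n,N)$. On the same forests, Theorem 4.2 now gives polynomial width, while any bound that grows as a power of $1/\Lambda_0$ is exponential.

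## 5 Overview of Techniques

**High-level approach.** The kernel is a mixture of powers of the cosine, and the powers above $p$ have total weight of order $p^{-1/2}$. We show that the coefficient of a direction $x$ can be recovered from the powers above $p_x\approx\Gamma\|x\|^4$. Since the kernel also carries a factor $\|x\|^2$, this gives a gap of order $\Gamma^{-1/2}$.

**Removing the other directions.** Directions far from $x$ have negligible high powers. For a nearby direction $y$, we consider its restriction to the support of $x$. If that restriction is not proportional to $x$, we remove $y$ exactly with a polynomial that vanishes on it. Otherwise $y$ contributes a geometric sequence in $p$, which we remove with a Blaschke product. Both costs depend on the distinct angles that occur and not on their multiplicities. Integrality bounds these costs.

**The matching example.** Take many nodes that each have $k$ neighbors of one common color and a few neighbors of private colors. Averaging their kernel features removes the private part. Combining these averages over several angles extrapolates to angle zero, and nearly reproduces a node that sees only the common color.

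**Bridging the network and the kernel.** We compare the finite and infinite kernels on directions, where the gap is polynomial. Training is then a slightly perturbed gradient flow on a quadratic. Its duration can be exponential, but its length is only $O((\rho+\varepsilon)\sqrt{1+\log\chi})$. The accumulated error is proportional to this length.

**Width lower bound.** The weights attached to an unseen color never move, which limits how strongly the network can react to that color. The spectral bound shows that the GNTK predictor reacts by at least $\rho/\mathrm{poly}(n,S)$.

## 6 Conclusion

On colored graphs, the single-level node-level GNTK needs no separation assumption, and we have determined its worst-case gap up to a constant. At graph level, dropping the assumption costs $N^{\Theta(n)}$ in the worst case, and the label norm identifies the datasets that need a large width.

Three questions remain. The extremal graphs of Theorem 4.1 use many colors, and we do not determine the sharp dependence on $d$. The exponents of $\rho/\varepsilon$ in Theorems 4.2 and 4.3 differ. Finally, our width lower bound uses test colors that are absent from training.

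# Appendix

**Roadmap.** Section A collects the analytic tools. Sections B and C prove the two halves of Theorem 4.1. Section D proves Theorem 4.2. Section E proves Theorems 4.3 and 4.4.

## A Notations and Tools

**Notations.** Logarithms are natural. Unmarked norms are Euclidean for vectors and spectral for matrices. For $x\ne0$, we write $\bar x=x/\|x\|$ and $\ell_x(z)=\langle\bar x,z\rangle$. The vector $y_U$ agrees with $y$ on the coordinate set $U$ and is zero elsewhere.

**Fact A.1 (Kernel expansion).** With $r=\langle\bar x,\bar y\rangle$,

$$\mathsf K(x,y)=\|x\|\|y\|\Big(\frac r4+\frac{r\arcsin r}{2\pi}\Big)=\|x\|\|y\|\sum_{j\ge1}\beta_jr^j.$$

By the Taylor series of $\arcsin$, we have $\beta_1=1/4$ and $\beta_{2p}=\Theta(p^{-3/2})$. All other coefficients vanish.

We identify a homogeneous polynomial with its symmetric tensor, and use the Frobenius inner product. The resulting norm is the Bombieri norm.

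**Fact A.2.** For homogeneous polynomials:

1. If $\deg g=j$, then $\langle g,\ell_y^j\rangle=g(\bar y)$. Also $\|\ell_y^j\|=1$.
2. We have $\|gh\|\le\|g\|\|h\|$.
3. Distinct monomials are orthogonal.
4. If $h$ has degree $i$ and depends only on the component orthogonal to $x$, then $\|\ell_x^{j-i}h\|=\binom ji^{-1/2}\|h\|$.

Part 2 holds because symmetrization is an orthogonal projection. For Part 4, rotate $\bar x$ to a coordinate vector, and use that a degree-$j$ monomial $\prod z_l^{k_l}$ has squared norm $\prod k_l!/j!$.

The first lemma limits how well geometric sequences can cancel a constant.

**Lemma A.3.** Given $r_1,\dots,r_s\in(0,1)$ and an integer $p_0\ge1$, let $J=p_0+\sum_i(1-r_i)^{-1}$. Then, for all real $\gamma_0,\dots,\gamma_s$,

$$\sum_{p\ge p_0}\beta_{2p}\Big(\gamma_0+\sum_{i=1}^s\gamma_ir_i^p\Big)^2\ge c\,\gamma_0^2J^{-1/2}.$$

*Proof.* Let $v_p$ be the expression in parentheses, and let $\omega=(1+1/J)^{-1/2}$. Define

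$$\Psi(z)=\frac{z^{p_0}}{1-\omega z}\prod_{i=1}^s\frac{z-\omega r_i}{1-\omega r_iz}=\sum_{p\ge p_0}\psi_pz^p.$$

Each factor of the product has modulus one on the unit circle. By Parseval's identity, $\sum_p\psi_p^2=(1-\omega^2)^{-1}=J+1$. Since $\Psi(\omega r_i)=0$, we also have $\sum_p\psi_p\omega^pv_p=\gamma_0\Psi(\omega)$.

Next, $\omega^{p_0}\ge e^{-p_0/J}$, and

$$\frac{\omega(1-r_i)}{1-\omega^2r_i}\ge\frac{\omega^2(1-r_i)}{1-\omega^2r_i}=\Big(1+\frac1{J(1-r_i)}\Big)^{-1}\ge e^{-1/(J(1-r_i))}.$$

Hence $\Psi(\omega)\ge(J+1)/e$. The Cauchy–Schwarz inequality now gives

$$\sum_{p\ge p_0}\omega^{2p}v_p^2\ge\gamma_0^2J/e^2.$$

The lemma follows because $\omega^{2p}\le e^{-p/(2J)}\le CJ^{3/2}\beta_{2p}$. ∎

The second lemma imposes many zeros on a power of $\ell_x$ while changing it very little.

**Lemma A.4.** Given quadratic forms $\phi_1,\dots,\phi_s$, with $s\ge1$, that depend only on the component orthogonal to $x$, let

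- $J=\sum_i(1+\|\phi_i\|)$,
- $k\ge1$ and $p\ge18kJ$ be integers.

Then there is a homogeneous polynomial $g$ of degree $p$ such that

- $g$ is a polynomial in $\ell_x,\phi_1,\dots,\phi_s$,
- $g$ is divisible by every $\ell_x^2-\phi_i$,
- $\|g-\ell_x^p\|\le2^{-k}$.

*Proof.* Let $j=\lceil6eJ\rceil$, so that $2s\le j\le18J$. Put

$$h=\ell_x^j-\ell_x^{j-2s}\prod_{i=1}^s(\ell_x^2-\phi_i).$$

We have

$$\|h\|\le\sum_{i=1}^s\binom j{2i}^{-1/2}\frac{J^i}{i!}\le\sum_{i\ge1}\Big(\frac{2eJ}j\Big)^i\le\frac12,$$

where the first step expands the product and uses Fact A.2, the second step uses $\binom j{2i}\ge(j/(2i))^{2i}$ and $i!\ge(i/e)^i$, and the last step uses $j\ge6eJ$.

Take $g=\ell_x^{p-kj}(\ell_x^{kj}-h^k)$. It is divisible by $\ell_x^j-h$, and $\|g-\ell_x^p\|\le\|h\|^k$. ∎

## B Lower Bound for the Spectral Gap

In this section, we prove the following theorem about sets of directions.

**Theorem B.1.** Given $2\le D<N$, let

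- $\Xi$ be a set of at most $N$ directions of $\ell_1$ norm at most $D$,
- $K^{\rm ev}$ be the matrix obtained from $K$ by dropping the term $j=1$ in Fact A.1.

Then $K\succeq K^{\rm ev}\succeq c\,\Gamma^{-1/2}I$. In particular, for a set $\Xi$ of any finite size,

$$K\succeq K^{\rm ev}\succeq\lambda I,\qquad\lambda:=c(D^3\log D)^{-1/2}.$$

At node level, each row of $B$ has at most one nonzero entry, and that entry is an integer. Thus $B^\top B$ is diagonal, and its nonzero entries are at least one. Since $H\succeq c\,\Gamma^{-1/2}BB^\top$ and the two matrices have the same rank, Theorem B.1 implies the first part of Theorem 4.1.

### B.1 Near and far directions

Let $\Delta(x,y)=\|y\|^2-\ell_x(y)^2$ be the squared distance from $y$ to the line through $x$. Lagrange's identity gives

$$\|x\|^2\Delta(x,y)=\sum_{i<l}(x_iy_l-x_ly_i)^2. \tag{2}$$

Hence $\Delta(x,y)\ge\|x\|^{-2}$ for distinct directions. Define

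$$\Delta_0=\begin{cases}0,&\log N\le D,\\ D^{-1}\log N,&D<\log N<D^2,\\ D^2,&\log N\ge D^2.\end{cases}$$

A direction $y\ne x$ is *near* $x$ if $\Delta(x,y)\le\Delta_0$, and *far* from $x$ otherwise. Set

$$p_x=\lceil C_1\Gamma\|x\|^4\rceil,\qquad\epsilon_x=16^{-\|x\|_1}.$$

The constant $C_1\ge1000$ is chosen at the end. No other constant in this section depends on it.

**Claim B.2.** The following statements hold.

1. $\Gamma\ge D^2/2$.
2. If a near pair exists, then $\Delta_0\ge1$ and $D^3(1+\log\Delta_0)\le4\Gamma$.
3. For all directions $y\ne x$ in $\Xi$, we have $\langle\bar x,\bar y\rangle^{p_x}\le\epsilon_x$.
4. If $y$ is far from $x$, then $\langle\bar x,\bar y\rangle^{p_x}\le N^{-C_1/4}$.

*Proof.* Parts 1 and 2 follow from the definitions and $\log N\ge1$. For the other parts, we use

$$0\le\langle\bar x,\bar y\rangle^{p_x}=\Big(1-\frac{\Delta(x,y)}{\|y\|^2}\Big)^{p_x/2}\le\exp\Big(-\frac{C_1\Gamma\|x\|^4\Delta(x,y)}{2D^2}\Big).$$

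By Eq. (2) and Part 1, this is at most $\exp(-C_1\|x\|^2/4)$. Since $\|x\|_1\le\|x\|^2$, Part 3 follows.

For Part 4, it suffices to show $\Gamma\|x\|^4\Delta(x,y)\ge\frac12D^2\log N$. In the first regime, $\Gamma\ge\frac12D^2\log N$, and we apply Eq. (2). In the second, $\Gamma\ge D^3/2$ and $\Delta(x,y)>D^{-1}\log N$. In the third, no direction is far. ∎

### B.2 Dual polynomials

**Lemma B.3.** Given $x\in\Xi$ with support $U$, there is a homogeneous polynomial $g_x$ of degree $p_x$ such that

- every monomial of $g_x$ has support exactly $U$,
- $g_x(y)=0$ whenever $y$ is near $x$ and $y_U\notin\mathbb Rx$,
- $\|g_x-\ell_x^{p_x}\|\le\epsilon_x$.

*Proof.* Let $\nu=|U|$, so that $\nu\le\|x\|^2$. We apply Lemma A.4 to two families of forms. Both involve only the coordinates in $U$.

*Coordinate hyperplanes.* For $i\in U$, write $z_i/\bar x_i=\ell_x(z)+\langle v_i,z\rangle$. Then $v_i\perp x$ and $1+\|v_i\|^2=\|x\|^2/x_i^2$. For $\phi(z)=\langle v_i,z\rangle^2$, the polynomial $\ell_x^2-\phi$ is divisible by $z_i$. These forms contribute at most $\nu\|x\|^2$ to $J$.

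*Cones.* Let $y$ be near $x$ with $y_U\notin\mathbb Rx$. This forces $\nu\ge2$. Put $\Delta=\Delta(x,y_U)\le\Delta_0$ and

$$\phi(z)=\frac{\ell_x(y)^2}{\Delta}\big(\|z_U\|^2-\ell_x(z)^2\big).$$

Then $\ell_x^2-\phi$ vanishes at $y$, and

$$1+\|\phi\|=1+\frac{\sqrt{\nu-1}\,\ell_x(y)^2}{\Delta}\le\frac{\sqrt\nu\,D^2}{\Delta}.$$

The form depends only on the pair $(\langle x,y\rangle,\Delta)$. We include it once for each such pair.

The integer $\langle x,y\rangle$ lies in $[1,D\|x\|]$. Once it is fixed, the possible values of $\Delta$ differ by integers. Moreover, the ratios $y_i/x_i$ for $i\in U$ are not all equal, so at least $\nu-1$ pairs of them differ. By Eq. (2), $\Delta\ge(\nu-1)/\|x\|^2$. The cones therefore contribute at most

$$D\|x\|\cdot\sqrt\nu D^2\Big(\frac{\|x\|^2}{\nu-1}+1+\log\Delta_0\Big)\le\frac{3D^3(1+\log\Delta_0)\|x\|^3}{\sqrt\nu}\le\frac{12\,\Gamma\|x\|^3}{\sqrt\nu}$$

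to $J$, where the first step uses $2\le\nu\le\|x\|^2$ and the second step uses Claim B.2.

Since $\|x\|_1\le D\le\Gamma$ and $\|x\|_1\le\sqrt\nu\|x\|$, the two families give $J\|x\|_1\le13\,\Gamma\|x\|^4$. So Lemma A.4 applies with $k=4\|x\|_1$ and $p=p_x$. The resulting polynomial uses only the variables in $U$, and it is divisible by each of them. ∎

For $p\ge p_x$, define $g_{x,p}=\ell_x^{2p-p_x}g_x$.

**Lemma B.4.** Every homogeneous polynomial $F$ of degree $2p$ satisfies

$$\|F\|^2\ge\frac12\sum_{x:\,p_x\le p}\langle g_{x,p},F\rangle^2.$$

*Proof.* It suffices to show that the Gram matrix of these $g_{x,p}$ has norm at most two. Polynomials for different supports share no monomial, so we may fix the support $U$. Summing over directions with this support,

$$\sum_x\epsilon_x\le\Big(\sum_{a\ge1}16^{-a}\Big)^{|U|}\le\frac1{15}.$$

By Part 3 of Claim B.2, the Gram matrix of the $\ell_x^{2p}$ has row sums at most $16/15$. Also $\|g_{x,p}-\ell_x^{2p}\|\le\epsilon_x$. Hence every unit vector $v$ satisfies

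$$\Big\|\sum_xv_xg_{x,p}\Big\|\le\sqrt{16/15}+1/15<\sqrt2.\qquad∎$$

### B.3 Proof of Theorem B.1

Fix a unit vector $\alpha\in\mathbb R^\Xi$, and let $F_p=\sum_y\alpha_y\|y\|\ell_y^{2p}$. We have

$$\alpha^\top K^{\rm ev}\alpha=\sum_{p\ge1}\beta_{2p}\|F_p\|^2\ge\frac12\sum_x\sum_{p\ge p_x}\beta_{2p}\Big(\sum_y\alpha_y\|y\|g_{x,p}(\bar y)\Big)^2, \tag{3}$$

where the first step uses Facts A.1 and A.2, and the second step uses Lemma B.4.

Fix $x$ with support $U$. The directions $y\ne x$ fall into three groups.

- If $y$ is far from $x$, then $|g_{x,p}(\bar y)|\le2N^{-C_1/4}$ by Claim B.2. These directions contribute at most $2N^{2-C_1/4}$ in absolute value to the inner sum.
- If $y$ is near $x$, and either $y_U=0$ or $y_U\notin\mathbb Rx$, then $g_{x,p}(\bar y)=0$.
- Otherwise $y$ is near $x$ and $y_U=kx$ for an integer $k\in[1,D]$. Then $g_{x,p}(\bar y)=g_x(\bar x)r^p$, where $r=\langle\bar x,\bar y\rangle^2\in(0,1)$.

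In the last group, $q=\|y\|^2-\|y_U\|^2$ is an integer in $[1,\Delta_0]$. The pair $(k,q)$ determines $r$, and $(1-r)^{-1}=\|y\|^2/q\le D^2/q$. Summing over the distinct values of $r$ and using Claim B.2, we get

$$\sum_r(1-r)^{-1}\le4\Gamma\le p_x.$$

The inner sum in Eq. (3) therefore has the form

$$g_x(\bar x)\Big(\alpha_x\|x\|+\sum_r\gamma_rr^p\Big)+\mathrm{err}_p,\qquad|\mathrm{err}_p|\le2N^{2-C_1/4}.$$

Here $g_x(\bar x)\ge15/16$, and the coefficients $\gamma_r$ do not depend on $p$. It follows that

$$
\begin{aligned}
\alpha^\top K^{\rm ev}\alpha&\ge\sum_xp_x^{-1/2}\big(c\,\alpha_x^2\|x\|^2-CN^{4-C_1/2}\big)\\
&\ge(C_1\Gamma)^{-1/2}\big(c/2-CN^{5-C_1/2}\big),
\end{aligned}
$$

where the first step uses $(a+b)^2\ge a^2/2-b^2$, Lemma A.3 and $\sum_{p\ge p_x}\beta_{2p}=O(p_x^{-1/2})$, and the second step uses the definition of $p_x$ and $|\Xi|\le N$.

Since $N\ge3$, a large absolute constant $C_1$ completes the proof. ∎

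## C Graphs with a Small Spectral Gap

In this section, we prove the second part of Theorem 4.1. We start with a converse to Lemma A.3.

**Lemma C.1.** Given distinct $r_1,\dots,r_\nu\in(0,1)$, let

$$J=\sum_i\frac1{1-r_i},\qquad\gamma_i=\prod_{l\ne i}\frac{1-r_l}{r_i-r_l}.$$

Then $\sum_j\beta_j(1-\sum_i\gamma_ir_i^j)^2\le CJ^{-1/2}$.

*Proof.* Let $Z=\sum_iZ_i$, where the $Z_i$ are independent and $\Pr[Z_i>j]=r_i^j$ for integers $j\ge0$. The generating function

$$\sum_{j\ge0}\Pr[Z>j]z^j=\frac1{1-z}\Big(1-\prod_i\frac{(1-r_i)z}{1-r_iz}\Big)$$

vanishes at infinity, and its only poles are simple poles at the points $1/r_i$. So $\Pr[Z>j]$ is a linear combination of the sequences $r_i^j$. It equals one for $0\le j<\nu$, and Lagrange interpolation identifies the coefficients as the $\gamma_i$.

The sum in the lemma is therefore

$$\sum_j\beta_j\Pr[Z\le j]^2\le\mathbb E\sum_{j\ge Z}\beta_j\le C\,\mathbb E[Z^{-1/2}].$$

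For $v>0$, we have $\mathbb E[e^{-vZ}]=\prod_i\big(1+\frac{e^v-1}{1-r_i}\big)^{-1}\le(1+vJ)^{-1}$. Hence

$$\mathbb E[Z^{-1/2}]=\frac1{\sqrt\pi}\int_0^\infty\frac{\mathbb E[e^{-vZ}]}{\sqrt v}\,\mathrm dv\le\sqrt{\pi/J}.\qquad∎$$

**Lemma C.2.** Given integers $1\le s,Q\le k_0$, suppose that $Q=1$ or $s=k_0$. Then there is a colored graph with

- degree at most $4k_0$,
- at most $2k_0+e^{C_2sQ^2}$ nodes, for an absolute constant $C_2$,
- $\Lambda\le C\,(sk_0^2\log(1+Q))^{-1/2}$ for both kinds of training set in Theorem 4.1.

*Proof.* **Angles.** Let $i=(k,q)$ range over the pairs in which $q\le Q$ is squarefree and

$$k\in\{k_0+a\lfloor k_0/s\rfloor:1\le a\le s\}.$$

Put $\mu_i=q/k^2\le1$ and $r_i=(1+\mu_i)^{-1/2}$. These values are distinct because $q$ is squarefree. Define $J$ and $\gamma_i$ as in Lemma C.1. Then

$$J\ge2sk_0^2\sum_{q\le Q\text{ squarefree}}\frac1q\ge sk_0^2\log(1+Q), \tag{4}$$

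where the first step uses $1-r_i\le\mu_i/2$. The second step uses $\sum_{a\ge1}a^{-2}<2$ and the fact that every integer is a square times a squarefree integer.

**Coefficients.** We claim that $|\gamma_i|\le e^{CsQ^2}$. Fix $i=(k,q)$ and $q'$, and let $w=k\sqrt{q'/q}\le2k_0\sqrt Q$. For $l=(k',q')\ne i$, the mean value theorem gives

$$\frac{1-r_l}{|r_i-r_l|}\le\frac{3\mu_l}{|\mu_i-\mu_l|}=\frac{3q'k^2}{|qk'^2-q'k^2|}\le\frac{3w}{|k'-w|}. \tag{5}$$

Order the $s$ values of $k'$ by their distance from $w$. The $a$-th value after the closest one is at distance at least $ak_0/(4s)$. The factors for these values have product at most

$$\frac{(24s\sqrt Q)^{s-1}}{(s-1)!}\le(24e\sqrt Q)^s.$$

If $q'=q$, the closest value is $k$, and it gives no factor. If $q'\ne q$, then $s=k_0$. In that case the third expression in Eq. (5) has a nonzero integer denominator, so the remaining factor is at most $12k_0^3\le e^{Cs}$. Multiplying over $q'$ proves the claim.

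**Graph.** Let $M=\lceil e^{C_3sQ^2}\rceil$ for a large constant $C_3$. For each $i=(k,q)$, create $M$ nodes, which we call *centers*. By Lagrange's four-square theorem, $q=z_1^2+\dots+z_4^2$ with integers $z_a\ge0$. Give each of these centers

- $k$ neighbors of color $0$,
- private leaves of four new colors, with multiplicities $z_1,\dots,z_4$.

Each center has at most $2\sqrt Q$ leaves. Add one more center $u_0$, whose only neighbor has color $0$. All centers receive one further new color.

To supply the neighbors of color $0$, split the centers into as few groups of size at most $2k_0$ as possible. Each group shares $2k_0$ nodes of color $0$. The bounds on the degree and the number of nodes follow.

**Rayleigh quotient.** The cosine between $x_{u_0}$ and a center of type $i$ is $r_i$. The cosine between distinct centers of types $i$ and $l$ is $r_ir_l$, also when $i=l$.

Set $v_{u_0}=1$, set $v_u=-\gamma_i/(M\|x_u\|)$ on centers of type $i$, and set $v_u=0$ elsewhere. By Fact A.1,

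$$v^\top Hv=\sum_j\beta_j\Big(1-\sum_i\gamma_ir_i^j\Big)^2+\sum_i\frac{\gamma_i^2}M\sum_j\beta_j(1-r_i^{2j}).$$

Lemma C.1 and Eq. (4) give the required bound for the first term. For the second term, note that

$$\sum_j\beta_j(1-r_i^{2j})\le\sum_j\beta_j\min\{1,j\mu_i\}\le C\sqrt{\mu_i}\le\frac{C\sqrt Q}{k_0}.$$

For large $C_3$, the second term is thus at most $(sk_0^2Q)^{-1/2}$, which also suffices.

No center shares its direction with another node. By Theorem B.1, the kernel matrix on the centers is therefore invertible. For the same reason, every null vector of the kernel matrix on all nodes vanishes on the centers. So $v\perp\ker H$ for both training sets. Since $\|v\|\ge1$, we conclude that $\Lambda\le v^\top Hv$. ∎

*Proof of the second part of Theorem 4.1.* Let $k_0=\lfloor D/4\rfloor$ and $b=\lfloor C_2^{-1}\log(N/2)\rfloor$. If either is zero, then $\Gamma=O(1)$, and a single edge with differently colored endpoints suffices.

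Otherwise, apply Lemma C.2 with

$$s=\min\{b,k_0\},\qquad Q=\big\lfloor\min\{\sqrt{b/s},\,k_0\}\big\rfloor.$$

The graph has degree at most $D$, and it has at most $N$ nodes because $sQ^2\le b$. It remains to check that $sk_0^2\log(1+Q)\ge c\,\Gamma$.

- If $b\le k_0$, then $sk_0^2\ge cD^2\log N\ge c\,\Gamma$.
- If $b>k_0$, then $sk_0^2\ge cD^3$ and $\min\{D^{-1}\log N,D\}\le C(1+Q)^2$.

In every case, we add isolated nodes to reach exactly $N$ nodes. ∎

## D Equivalence Result

In this section, we prove Theorem 4.2. The set $\Xi$ now includes the directions of the test input, so $|\Xi|\le(n+1)S$. We take $\lambda\ge S^{-O(1)}$ from Theorem B.1.

### D.1 Condition number and path length

**Lemma D.1.** At both levels, $\Lambda\ge\lambda(eS^2)^{-n}$ and $\log\chi=O(n\log S)$.

*Proof.* The matrix $BB^\top$ is integral and positive semidefinite, with trace at most $nS^2$. The product of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial. That product is therefore at least one.

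If the rank is $k+1$, the AM–GM inequality bounds the product of the largest $k$ eigenvalues by $(nS^2/k)^k\le(eS^2)^n$. The final bound also holds for $k=0$. So the smallest nonzero eigenvalue is at least $(eS^2)^{-n}$.

Finally, $H\succeq\lambda BB^\top$, the two matrices have equal rank, and $\|H\|\le nS^2$. ∎

**Lemma D.2 (Length of a perturbed flow).** Given a matrix $A\succeq0$ with smallest nonzero eigenvalue $\Lambda$ and norm $\chi\Lambda$, let

- $L=\sqrt{1+\log\chi}$,
- $v$ be absolutely continuous on $[0,t_1]$, with $\dot v=-(I+E(t))Av$ and $\|E(t)\|\le\eta\le1/(2L)$ almost everywhere,
- $V=v^\top Av$.

Then $V(t)\le e^{-\Lambda t}V(0)$, and

$$\int_0^{t_1}\|Av\|\,\mathrm dt\le4L\|v(0)\|.$$

*Proof.* Write $v_0=\|v(0)\|$ and $\mathrm{len}(t)=\int_0^t\|Av\|$. Since $\eta\le1/2$,

$$\dot V\le-\|Av\|^2\le-\Lambda V.$$

This proves the first claim. It also proves the second when $v_0=0$, so assume $v_0>0$.

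Next, $\frac{\mathrm d}{\mathrm dt}\frac12\|v\|^2\le-V+\eta\|v\|\|Av\|$. Dropping $-V$ gives $\|v(t)\|\le v_0+\eta\,\mathrm{len}(t)$. Substituting this bound back and integrating gives

$$\int_0^tV\le\frac12\big(v_0+\eta\,\mathrm{len}(t)\big)^2.$$

Let $t_0$ be the first time at which $V\le\Lambda v_0^2$, or $t_1$ if there is no such time. Then

$$\mathrm{len}(t_0)\le\Big(\int_0^{t_0}V\Big)^{1/2}\Big(\int_0^{t_0}\frac{-\dot V}V\Big)^{1/2}\le L\big(v_0+\eta\,\mathrm{len}(t_0)\big),$$

where the first step is the Cauchy–Schwarz inequality, and the second step uses $V(0)\le\chi\Lambda v_0^2$. Thus $\mathrm{len}(t_0)\le2Lv_0$.

After $t_0$, we use $\|Av\|\le-\dot V/\sqrt{\Lambda V}$ wherever $V>0$. The remaining length is at most $2\sqrt{V(t_0)/\Lambda}\le2v_0$. ∎

### D.2 Proof of Theorem 4.2

**Dynamics.** An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence the chain rule holds for almost every $t$ with the values $s_{r,\xi}$ of Eq. (1), and

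$$\dot z=-\kappa^2K(t)B^\top(Bz-Y),\qquad K(t)_{\xi,\xi'}=\frac{\langle\xi,\xi'\rangle}m\sum_{r=1}^ms_{r,\xi}(t)s_{r,\xi'}(t).$$

Define

$$A=K^{1/2}B^\top BK^{1/2},\qquad\zeta=K^{1/2}B^\top H^+Y,\qquad v=K^{-1/2}z-\zeta.$$

The matrices $A$ and $H$ have the same nonzero eigenvalues. The vector $\zeta$ lies in the range of $A$ and has norm $\rho$. Since $B^\top HH^+=B^\top$, we have $Av=K^{1/2}B^\top(Bz-Y)$. Therefore

$$\dot v=-\kappa^2(I+E(t))Av,\qquad E(t)=K^{-1/2}(K(t)-K)K^{-1/2}.$$

The test error satisfies

$$|u_t(I)-u^*(I)|=|b(I)^\top K^{1/2}v(t)|\le S\|v(t)\|. \tag{6}$$

**Initialization.** Set

$$\bar\rho=\rho+\varepsilon,\qquad\eta=\frac{\varepsilon}{12SL\bar\rho},\qquad R=\frac{\eta\lambda}{5|\Xi|S^2}.$$

By Lemma D.1, $L\le P^{O(1)}$ and $1/R\le P^{O(1)}\bar\rho/\varepsilon$. With probability at least $1-\delta$, the following hold for all $\xi,\xi'\in\Xi$:

- $|f(W(0),\xi)|\le S\sqrt{2\log(4|\Xi|/\delta)}$,
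- $|K(0)_{\xi,\xi'}-K_{\xi,\xi'}|\le S^2R$,
- at most $2Rm$ neurons have $|w_r(0)^\top\bar\xi|\le R$.

The first event follows because $a_r\sigma(w_r(0)^\top\xi)$ is centered and sub-Gaussian with variance proxy $\|\xi\|^2$. The other two follow from Hoeffding's inequality, since $m\ge CR^{-2}\log(|\Xi|/\delta)$ for large $C''$.

For large $C'$, the first event gives $\|K^{-1/2}z(0)\|\le\varepsilon/(3S)$. In particular, $\|v(0)\|\le\bar\rho$.

**Kernel perturbation.** Suppose that every neuron stays within distance $R$ of its initial value up to time $t_1$. On this interval, each entry of $K(t)-K$ is at most $5S^2R$ in absolute value, so $\|E(t)\|\le\eta$. Then

$$\|w_r(t_1)-w_r(0)\|\le\kappa S\sqrt{\frac{|\Xi|}{m\lambda}}\int_0^{t_1}\|Av\|\,\mathrm dt\le\frac{4LS\bar\rho}\kappa\sqrt{\frac{|\Xi|}{m\lambda}}<R,$$

where the first step uses Eq. (1), the second step uses Lemma D.2 with time rescaled by $\kappa^2$, and the last step uses $m\ge P^{C''}(\bar\rho/\varepsilon)^4$.

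By continuity, no neuron ever reaches distance $R$. Hence $\|E(t)\|\le\eta$ for almost every $t\ge0$.

**Test error.** Let $\Pi$ be the orthogonal projection onto $\ker A$. Since $\Pi\zeta=0$ and $\Pi\dot v=-\kappa^2\Pi E(t)Av$,

$$\|\Pi v(t)\|\le\frac\varepsilon{3S}+4\eta L\bar\rho=\frac{2\varepsilon}{3S}.$$

For $t\ge T$, Lemma D.2 also gives

$$\|(I-\Pi)v(t)\|^2\le\frac{V(t)}\Lambda\le\chi\bar\rho^2e^{-\kappa^2\Lambda t}\le\Big(\frac\varepsilon{3S}\Big)^2.$$

Eq. (6) completes the proof. ∎

## E Lower Bounds on Width and Time

In this section, we prove the lower bound for an arbitrary dataset, and then construct a dataset with a large label norm.

### E.1 Proof of Theorem 4.3

**The kernel predictor.** Let $\Xi$ be the set of training directions, and let $\alpha=B^\top H^+Y$. Then $u^*(x)=\sum_{y\in\Xi}\alpha_y\mathsf K(x,y)$, and

$$\rho^2=\alpha^\top K\alpha\le|\Xi|S^2\|\alpha\|^2.$$

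For each $\xi\in\Xi$, the four-square theorem gives a nonnegative integer vector $\xi'$, supported on the four unused colors, with $\|\xi'\|=\|\xi\|$. It satisfies $\|\xi'\|_1\le2D$.

By Fact A.1, the vector of differences $u^*(\xi)-u^*(\xi+\xi')$ equals $K'\alpha$, where

$$K'_{\xi,y}=\|\xi\|\|y\|\sum_j\beta_j\big(1-2^{(1-j)/2}\big)\langle\bar\xi,\bar y\rangle^j.$$

Theorem B.1 gives $K'\succeq\frac14K^{\rm ev}\succeq\frac\lambda4I$. Hence some $\xi\in\Xi$ satisfies

$$|u^*(\xi)-u^*(\xi+\xi')|\ge\frac{\lambda\|\alpha\|}{4\sqrt{|\Xi|}}\ge\frac{\lambda\rho}{4|\Xi|S}. \tag{7}$$

Let $e_*$ be the feature of one unused color. Then $u^*(e_*)=0$.

**The test inputs.** Take three stars with center feature $e_*$, whose leaves have color counts $\xi$, $\xi+\xi'$ and $e_*$. At node level, the test inputs are their centers. At graph level, they are the stars themselves.

Every leaf has aggregated vector $e_*$, and the third star has output $2u_T(e_*)$. So at either level, accuracy $\varepsilon$ on the three inputs implies accuracy $2D\varepsilon$ at the vectors $\xi$, $\xi+\xi'$ and $e_*$.

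**The network.** By Eq. (1), the coordinates of $w_r$ on unused colors never change. By Markov's inequality, with probability at least $0.99$,

$$|u_T(\xi)-u_T(\xi+\xi')|\le\frac\kappa{\sqrt m}\sum_{r=1}^m|w_r(0)^\top\xi'|\le100\kappa D\sqrt m. \tag{8}$$

For the same reason, $u_T(e_*)=\kappa X$ with $X=f(W(0),e_*)$. We have $\mathbb E[X^2]=1/2$ and $\mathbb E[X^4]\le3/2$. The Paley–Zygmund inequality gives $\Pr[X^2\ge1/8]\ge3/32$.

Since $3/32>0.04$, there is an outcome on which $X^2\ge1/8$, Eq. (8) holds, and all three tests are accurate. Accuracy at $e_*$ forces $\kappa\le6D\varepsilon$. Eqs. (7) and (8) then give

$$\frac{\lambda\rho}{4|\Xi|S}\le4D\varepsilon+600D^2\varepsilon\sqrt m\le602D^2\varepsilon\sqrt m.$$

The theorem follows from $|\Xi|\le nS$, $D\le S$ and $\lambda\ge S^{-O(1)}$. ∎

### E.2 Proof of Theorem 4.4

The first part follows from Lemma D.1, the bound $\rho^2\le n/\Lambda$, and Theorem 4.2. We prove the second part.

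**The dataset.** For $1\le i\le n$, let $\mathcal T_i$ be the star with a center of color $1$, one leaf of color $1$, and $i-1$ leaves of color $2$. Its center has direction $\xi_i=(1,i-1)$, and its leaves have direction $\xi_1$.

Let $q=\lfloor N/(n+1)\rfloor-1$. The assumption on $n$ gives $q\ge\sqrt N$. Let $G_1=\mathcal T_1$. For $i\ge2$, let $G_i$ be the disjoint union of $\mathcal T_i$ and $q$ copies of $\mathcal T_{i-1}$. Each $G_i$ has at most $N$ nodes, and we take $D=n$. Set $Y=(1,0,\dots,0)$.

**Gap and width.** The matrix $B$ is triangular with nonzero diagonal. So $H$ is invertible, and $u^*$ interpolates $Y$. Since $u^*$ is additive over components,

$$u^*(\mathcal T_i)=(-q)^{i-1}.$$

The Cauchy–Schwarz inequality gives $|u^*(\mathcal T_n)|\le\rho\sum_{u\in\mathcal T_n}\|x_u\|\le2n\rho$. Therefore

$$\frac1{\Lambda_0}\ge\rho^2\ge\frac{N^{n-1}}{4n^2}.$$

Theorem 4.3 supplies three test graphs, each with at most $3n+1\le N$ nodes, that force $m\ge N^{n-O(1)}$.

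**Time.** The fourth test graph is $\mathcal T_n$. Every input satisfies $\mathbb E[f(W(0),I)^2]\le S^2$. By Markov's inequality, with probability at least $0.9$, both $\mathcal L(0)$ and $|u_0(\mathcal T_n)|$ are at most $N^{O(1)}$. Moreover,

$$|u_T(\mathcal T_n)-u_0(\mathcal T_n)|\le2n\kappa\|W(T)-W(0)\|_F\le2n\sqrt{T\mathcal L(0)},$$

where the first step uses that $f(\cdot,x)$ is $\|x\|$-Lipschitz. The second step uses $\kappa\le1$, the identity $\dot{\mathcal L}=-\|\dot W\|_F^2$ and the Cauchy–Schwarz inequality.

Accuracy on $\mathcal T_n$ requires $|u_T(\mathcal T_n)|\ge N^{(n-1)/2}-\varepsilon$. For $n\ge C$, this forces $T\ge N^{n-O(1)}$ at every width. ∎
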